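# Copy or add: decidability dichotomies for dense Counter Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify linear instruction sets by the decidability of state reachability, for machines with any number of bounded real-valued counters. Each counter can be compared with constants, and changed by a constant or by a non-deterministically chosen amount. The other instructions are arbitrary convex linear relations, applicable to any tuple of counters. Assume that the instruction set is closed under change of sign, and that it is either closed under time reversal or able both to create and to observe a correlation between two counters. Then there are exactly two maximal decidable sets: the *octagonal* instructions, which copy but do not add, and the *flow* instructions, which add but do not copy. For sets of non-strict instructions, closed under change of sign, that only create or only observe correlations, we find one further family in each case. We also settle the Dense-choice Petri Nets proposed by Bouchy, Finkel and San Pietro, whose counters are unbounded. Reachability is Ackermann-complete if each fractional update only produces, only consumes, or moves an amount unchanged between two counters. Allowing any other rate vector, on arbitrary counters, makes even state reachability undecidable.

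## 1 Introduction

Two integer counters suffice to make a finite-state machine universal [21], but a machine with *bounded* integer counters is only a finite automaton. Real-valued counters behave differently. Dense-choice Counter Machines (DCM), introduced in [24] and revisited in [8], can add the same non-deterministically chosen $\delta\in(0,1)$ to several counters. Their binary reachability is computable when they are reversal-bounded, yet four counters bounded by $1$ already give undecidability [8].

Hybrid systems show the same fragility. Timed Automata are decidable [1], and they can be described by difference constraints between dates [11]. Stopwatches and skewed clocks lead to undecidability [14], and so do additive guards [5, 25] and various clock updates [9]. Each of these works examines a given list of operations. They leave open whether some other choice of linear operations would be decidable.

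A related question concerns machines without zero-tests, which [8] proposes to study under the name of Dense-choice Petri Nets. Reachability is decidable when all updates are discrete [19], when all are fractional [6], and when the two kinds act on separate counters [4]. A Dense-choice Petri Net applies both kinds to the same counter.

**Our contributions.** We consider an arbitrary set $\Gamma$ of convex linear instructions. They are used on any number of bounded counters, together with the one-counter operations of DCM. We assume that $\Gamma$ is closed under change of sign, and that it is reversible or couples counters on both its input and output sides (Definition 2.3). We prove that state reachability is decidable in exactly two cases (Theorem 3.1):

- all instructions have their *normal* cones generated by vectors $\pm e_i$ and $\pm e_i\pm e_j$;
- all instructions have their *tangent* cones generated by such vectors.

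The first family consists of octagons [20], to which the region method of Timed Automata applies. The second contains transfers, merges and splits of counter values. Regions cannot handle it, since its reachability games are undecidable (Corollary 3.14). We nevertheless show that its bounded machines have regular languages and a computable binary reachability.

We then treat sets that couple counters on one side only (Theorem 3.2). Together, the two theorems classify every set of non-strict instructions that is closed under change of sign and couples counters at all.

Finally, we determine exactly which rate vectors keep Dense-choice Petri Nets decidable (Theorem 4.1). Here the counters are unbounded, and no closure under sign or reversal is assumed.

Several ingredients come from earlier work. The polyhedra of the second family are the bisubmodular polyhedra of combinatorial optimization [2, 7], and the half-integrality argument of Lemma 3.10 is classical (see [3]). Rounding runs to a grid recalls digitization [15]. Encoding an integer $m$ by $q^{-m}$ is standard [14], and undecidability is known to survive inexact tests [16]. Our classification is in the spirit of results on Boolean constraint networks in which variables cannot be freely copied [10, 13].

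## 2 Dense Counter Systems

**Notations.** We write $e_i$ for the unit vectors. A *root* is a vector $\pm e_i$ or $\pm e_i\pm e_j$ with $i\ne j$. Intervals have rational or infinite endpoints, and a *box* is a product of bounded intervals. A *convex constraint* is the solution set of finitely many strict or non-strict rational linear inequalities. Convex constraints are closed under projection. The topologically closed ones are called *polyhedra*.

We write $\overline P$ for the closure of $P$ and $\operatorname{ri}P$ for its relative interior. The *tangent cone* of a polyhedron $F$ at $w\in F$ is $\operatorname{Tan}_F(w)=\mathbb R_+(F-w)$, and the *normal cone* is its polar. We use three standard facts (see [23, §6] for the last two).

- **(F1)** If $P$ is a non-empty convex constraint, then $\overline P$ is obtained by making its inequalities non-strict, and $P$ is the union of the relative interiors of some faces of $\overline P$.
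- **(F2)** For convex sets, $\operatorname{ri}$ commutes with linear images. It commutes with finite intersections whenever the relative interiors have a common point.
- **(F3)** We have $y\in\operatorname{ri}\operatorname{Tan}_F(w)$ if and only if $w+\varepsilon y\in\operatorname{ri}F$ for all small $\varepsilon>0$.

### 2.1 Instructions and machines

An *instruction* of arity $k$ is a non-empty convex constraint $P\subseteq\mathbb R^k\times\mathbb R^k$, relating old values $x$ to new values $x'$. Its coordinates are called *ports*: there are $k$ *inputs* and $k$ *outputs*. It is *non-strict* if $P=\overline P$. Two kinds of *basic* instructions, of arity 1, are always available:

- the *test* $x'=x\wedge x\in J$, for an interval $J$;
- the *move* $x'-x\in J$, for a bounded interval $J$.

Up to a change of scale and origin, these are the one-counter operations of a DCM with tests against constants.

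**Definition 2.1.** Let $\Gamma$ be a set of instructions. A *$\Gamma$-machine* has $n$ real-valued counters, finitely many control states, among which $s_0$ and $s_{fin}$, and finitely many transitions. A transition applies a basic instruction or an instruction of $\Gamma$ to a tuple of distinct counters, and leaves the other counters unchanged. A *bounded* $\Gamma$-machine also specifies $b\in\mathbb N$, and only its runs inside $[-b,b]^n$ are considered.

The *state reachability problem* asks whether some run from $(s_0,\mathbf 0)$ reaches $s_{fin}$. The *language* of the machine is the set of transition sequences of such runs. Its *binary reachability* is the reachability relation between configurations. A bound can always be expressed by tests placed before and after each transition.

A transition of a DCM [8] tests some counters against $0$, performs
$$x'=x+u+\delta\lambda\qquad(0<\delta<1),$$
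and requires $x'\ge0$. Here $u,\lambda\in\mathbb Z^n$ have disjoint supports, and we call $\lambda$ the *rate* of the transition. A $k$-DCM may also test against the constants $1,\dots,k$. Such a transition is a sequence of basic instructions and of one instruction
$$\Delta_\lambda=\{(x,x+\delta\lambda):0<\delta<1\}.$$
Given a set $V$ of integer vectors, a DCM *has rates in $V$* if each of its rates either has at most one non-zero entry, or comes from a vector of $V$ by permuting entries and inserting zeros.

### 2.2 Copying and adding

**Definition 2.2.** An instruction $P$ is *octagonal* if $\overline P$ is defined by inequalities $r\cdot z\le c$ in which $r$ is a root. A polyhedron is a *flow polyhedron* if all its tangent cones are generated by roots. An instruction $P$ is a *flow* if $\overline P$ is a flow polyhedron.

The first condition says that all normal cones are generated by roots, so the two notions are dual. Basic instructions belong to both families.

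The copy $y:=x$ and the guards $\pm x\pm y\le c$, which leave $x$ and $y$ unchanged, are octagonal and are not flows. The merge $(x,y):=(x+y,0)$ and the redistribution $x'+y'+z'=x+y+z$ are flows and are not octagonal. If $\lambda$ is a multiple of a root, then $\Delta_\lambda$ is a flow.

**Example: a network of reservoirs.** Consider reservoirs with finite capacities and level sensors. A controller can fill them, drain them, pour an arbitrary amount from one into another, or empty one into another. All these operations are flows, so state reachability is decidable for any number of reservoirs. A sensor comparing two levels is octagonal. By Theorem 3.1, adding such sensors makes the problem undecidable.

### 2.3 Properties of instruction sets

The *blur* of an instruction $P$ of arity $k$ is the full-dimensional polyhedron $\overline P+[-1,1]^{2k}$. Its facets reveal the dependencies between ports. For instance, the blur of the copy $x'=y'=x$ has a facet $x'-y'\le2$.

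**Definition 2.3.** A set $\Gamma$ of instructions

- is *mirror-closed* if, for each $P\in\Gamma$, the set $-P$ is a rational translate of a member of $\Gamma$;
- is *reversible* if the same holds for the converse $\{(x',x):(x,x')\in P\}$;
- *couples inputs* (resp. *outputs*) if the blur of some $P\in\Gamma$ has a facet whose normal is non-zero on at least two inputs (resp. outputs).

An instruction is *forward* if each facet of its blur has the form $a\cdot x\le c$ or $\pm x'_j\le a\cdot x+c$, with $a\in\mathbb Z^k$. It is *backward* if its converse is forward.

Mirror closure holds for all sets of affine assignments, and for linear guards that come with both $\le$ and $\ge$. Each set $\{\Delta_\lambda\}$ is mirror-closed and reversible, because $-\delta\lambda=-\lambda+(1-\delta)\lambda$.

The copy couples outputs, the merge couples inputs, and the guard $x\le y$ couples both. The assignment $(x,y):=(2x+3y,0)$ is forward.

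## 3 Decidability and Undecidability results

The table below collects the results for bounded machines over a mirror-closed set $\Gamma$. The letter D stands for decidable and U for undecidable. The first row follows from the classical region method. Games are defined in Section 3.4, and a dash marks a case that we do not study.

| Hypothesis on $\Gamma$ | Instructions | State reachability | Games |
|---|---|:-:|:-:|
| reversible, or couples inputs and outputs | all octagonal | D | D |
| | all flows, not all octagonal | **D** | **U** |
| | any other set | **U** | **U** |
| non-strict, couples inputs only | all forward | **D** | – |
| | any other set | **U** | **U** |
| non-strict, couples outputs only | all backward | **D** | – |
| | any other set | **U** | **U** |

**Theorem 3.1.** *Let $\Gamma$ be a mirror-closed set of instructions which is reversible, or which couples both inputs and outputs. State reachability for bounded $\Gamma$-machines is decidable if and only if all instructions of $\Gamma$ are octagonal, or all of them are flows.*

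*In the decidable case, it is PSPACE-complete for each finite $\Gamma$. In the other case, it is undecidable for a number of counters and a bound that depend only on $\Gamma$.*

**Theorem 3.2.** *Let $\Gamma$ be a mirror-closed set of non-strict instructions which couples inputs but not outputs (resp. outputs but not inputs). State reachability for bounded $\Gamma$-machines is decidable if and only if all instructions of $\Gamma$ are forward (resp. backward).*

### 3.1 Undecidability outside the two families

In this subsection $\Gamma$ is mirror-closed. Its instructions may be open sets, so we cannot expect to compute any function exactly. We work instead with linear inequalities that can be imposed near the origin.

A *network* is a finite acyclic diagram. Its nodes are instructions (basic or in $\Gamma$), *sources* with one output, and *sinks* with one input. A *wire* joins an output to an input, and each port lies on at most one wire. The remaining ports are *external*. Each wire and each external port is restricted to a bounded interval. The network *realizes* the set of valuations of its external ports that extend to the wires while satisfying all nodes.

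A bounded machine can execute a network in topological order, with one counter for each live wire:

- an interval restriction is a test;
- a source applies a move to an unused counter, whose value is $0$;
- a sink applies a move, tests for $0$, and releases its counter.

The control state remembers which counter holds which value. Hence finitely many networks can be executed repeatedly on a fixed number of stored values, using a fixed number of counters and a fixed bound.

Realizable sets are closed under rational translations, by constant moves. They are therefore closed under $G\mapsto-G$, by mirroring every node and interval. If $\Gamma$ is reversible, they are also closed under converse.

For a vector $p$ indexed by ports, let
$$\langle p,z\rangle=\sum_{i\text{ output}}p_iz_i-\sum_{i\text{ input}}p_iz_i .$$
We call $p_i$ the *price* of port $i$, and write $p=(\text{input prices}\mid\text{output prices})$.

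**Definition 3.3.** A vector $p$ of non-zero rationals is a *gadget* if some realizable set $G$ satisfies $\langle p,z\rangle\le0$ for all $z\in G$, and contains all sufficiently small $z$ with $\langle p,z\rangle<0$. The gadget is *exact* if $G$ can be chosen to contain also all sufficiently small $z$ with $\langle p,z\rangle=0$.

For example, the gadget $(q\mid1)$ enforces $x'\le qx$ and allows all small values with $x'<qx$.

**Lemma 3.4.**

1. *The vector $(1\mid1)$ and all vectors with one port are gadgets. Non-zero rational multiples of gadgets are gadgets.*
2. *Deleting some, but not all, ports of a gadget gives a gadget.*
3. *If an output of one gadget and an input of another have the same price, joining them gives a gadget on the remaining ports, if any.*
4. *Let $\langle p,z\rangle\le c$ define a facet of the blur of some $P\in\Gamma$, with $p$ rational. Then the non-zero entries of $p$ form a gadget.*

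*If all instructions of $\Gamma$ are non-strict, the gadgets obtained by these rules are exact.*

*Proof.* For (1), use the move $x'-x\in[-1,0]$, a source or a sink, and closure under $G\mapsto-G$. For (2), fix the deleted ports to $0$ with sources and sinks.

For (3), write the two forms as $A+pw$ and $A'-pw$, where $w$ is the new wire. If both are non-positive, so is $A+A'$. Conversely, the choice $pw=(A'-A)/2$ gives both forms the value $(A+A')/2$, and $w$ is small when the other values are.

For (4), a move in $[-1,1]$ at each port realizes the intersection of $P+[-1,1]^{2k}$ with any box. The set $P+[-1,1]^{2k}$ lies between the blur and its interior, and equals the blur if $P$ is non-strict. Take a small box around a rational point in the relative interior of the facet. Translate this point to the origin, and fix the ports of price $0$ to $0$. ∎

Let
$$H=\{q:(q\mid1)\text{ is a gadget}\}.$$
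By Lemma 3.4, $H$ is a multiplicative monoid.

**Lemma 3.5.** *If $H$ contains $q$ and $1/q$ with $|q|\ne1$, then state reachability is undecidable for bounded $\Gamma$-machines with a fixed number of counters and a fixed bound.*

*Proof.* Passing to a power, assume $q\ge4$. For $\gamma\in\{q,1/q\}$ we have a network $L_\gamma$ enforcing $x'\le\gamma x$, and its mirror $U_\gamma$ enforcing $x'\ge\gamma x$. Choose a rational $c>0$ such that all four networks allow every strict solution in $(-2c,2c)^2$.

We simulate a two-counter Minsky Machine. A counter of value $m$ is represented by two reals with
$$x^-\le cq^{-m}\le x^+,$$
both initially equal to $c$.

- An increment applies $L_{1/q}$ to $x^-$ and $U_{1/q}$ to $x^+$.
- The zero branch of a test requires $x^->c/2$.
- The other branch requires $x^+<c/2$, and then applies $L_q$ to $x^-$ and $U_q$ to $x^+$.

The first test implies $m=0$ and the second implies $m>0$. The invariant is preserved, so every run simulates the Minsky Machine faithfully.

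Conversely, suppose that the Minsky Machine halts in $T$ steps. Choose $\eta>1$ with $\eta^T<2$. After $j$ updates of a counter, take $x^\pm=cq^{-m}\eta^{\pm j}$. These values lie in $(0,2c)$, satisfy the inequalities strictly, and pass the required tests. ∎

The next lemma describes all gadgets when this simulation is unavailable.

**Lemma 3.6.** *Under the hypotheses of Theorem 3.1, $H$ is a group. Suppose moreover that $H\subseteq\{1,-1\}$ and that some instruction of $\Gamma$ is not octagonal. Then, for every choice of input and output ports, the gadgets are exactly the non-zero rational multiples of the vectors with all entries in $H$.*

*Proof.* Call $r$ an *input ratio* if $(1,r\mid\ )$ is a gadget, and $s$ an *output ratio* if $(\ \mid1,s)$ is a gadget. Both sets of ratios are closed under inversion, by exchanging ports.

Take such $r$ and $s$, and take $q\in H$. Join the first output of $(\ \mid1,s)$ to $(1\mid1/q)$. Join the output of the latter to the first input of $(1/q,r/q\mid\ )$. The result is $(r/q\mid s)$. Hence
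$$r^{\pm1}s^{\pm1}q^{-1}\in H\quad\text{for all four choices of exponents.}\tag{1}$$

If $\Gamma$ couples inputs and outputs, then $r$ and $s$ exist by Lemma 3.4. Both $r/(sq)$ and $s/r$ lie in $H$ by (1), so $1/q\in H$. If $\Gamma$ is reversible, taking converses shows that $(p'\mid p)$ is a gadget whenever $(p\mid p')$ is. In both cases $H$ is a group.

Now let $H\subseteq\{1,-1\}$, and let $P\in\Gamma$ be non-octagonal. By separation, $\overline P$ is the set of $z$ such that $z+[-1,1]^{2k}$ lies in the blur. So if all facet normals of the blur were multiples of roots, $P$ would be octagonal. Lemma 3.4 thus gives a gadget $p$ with at least three ports, or with two prices of different absolute values.

Since $H\subseteq\{1,-1\}$, the gadget $p$ has two ports on the same side. Hence input and output ratios exist in the reversible case too. By (1), all these ratios have their square in $H$, so they equal $\pm1$. By deleting ports, we see that all prices of any gadget have the same absolute value. In particular, $p$ has at least three ports.

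Join each output of $p$ to a multiple of $(1,r\mid\ )$. The resulting gadget has at least three inputs, two of which have the same price. So $1$ is an input ratio, and by (1) every output ratio $s$ is in $H$. Joining $(\ \mid1,s)$ to $(s\mid1)$ shows that $1$ is an output ratio, and then every input ratio is in $H$. Thus the quotient of any two prices of a gadget is in $H$.

Conversely, multiples of $(1,1\mid\ )$ and $(\ \mid1,1)$ move a port to the other side without changing its price. Multiples of $(q\mid1)$ multiply a price by any element of $H$. Starting from three ports of $p$, we therefore obtain all three-port vectors with entries in $H$. Joining and deleting give every other number of ports. ∎

**Lemma 3.7.** *Suppose that $H\subseteq\{1,-1\}$, and that the gadgets are exactly the non-zero rational multiples of the vectors with all entries in $H$. Then every instruction of $\Gamma$ is a flow.*

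The proof is given in the appendix; here is its outline. The available gadgets let us add up disjoint groups of ports of an instruction. If the instruction is not a flow, the support function of a bounded piece of it fails to be linear on some cone of a reflection arrangement. A smallest such cone tells us which groups to add. The resulting polyhedron has a facet whose normal lies strictly inside that cone. This facet is a gadget with two prices whose quotient is not in $H$.

These lemmas prove the negative part of Theorem 3.1. The set $H$ is a group by Lemma 3.6. If $H\subseteq\{1,-1\}$, Lemmas 3.6 and 3.7 show that all instructions are octagonal or all are flows. Otherwise Lemma 3.5 applies.

### 3.2 Decidability for octagonal and flow instructions

The results of this subsection need none of the hypotheses of Definition 2.3. PSPACE-hardness holds for every $\Gamma$, since basic instructions on counters with values $0$ and $1$ simulate a linear bounded automaton. We first recall the region argument of [1].

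**Proposition 3.8.** *State reachability is decidable for bounded machines with octagonal instructions, and is in PSPACE for each finite set of them.*

*Proof.* Let $D$ be a common denominator of the constants. Consider the increasing bijections $\varphi$ of $\mathbb R$ with $\varphi(-t)=-\varphi(t)$ and $\varphi(t+1/D)=\varphi(t)+1/D$. Applied to every coordinate, they preserve the sign of $r\cdot z-c$ for each root $r$ and each $c\in\frac1D\mathbb Z$. By (F1) they preserve all transitions, so their orbits form a bisimulation.

An orbit is determined by the position of each $x_i\pm x_j$ (with $i=j$ allowed) relative to $\frac1D\mathbb Z$. Orbits in $[-b,b]^n$ thus have descriptions of polynomial size, and steps between them are checked by linear programming. ∎

We turn to flows. The properties in the next lemma belong to the theory of bisubmodular polyhedra [2, 7]; we include short proofs.

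**Lemma 3.9.**

1. *Non-empty faces, products and relational compositions of flow polyhedra are flow polyhedra.*
2. *The affine hull of a flow polyhedron is defined by equations with coefficients in $\{0,\pm1\}$ and pairwise disjoint supports.*
3. *A flow polyhedron is defined by inequalities with coefficients in $\{0,\pm1\}$.*

*Proof.* (1) Products are immediate. A tangent cone of a face is a face of a tangent cone, so it is generated by roots.

A composition is obtained from a product by repeatedly imposing $z_i=z_j$ and deleting these two coordinates. This operation commutes with taking tangent cones. So let $C$ be a cone generated by roots, and let $f(z)=z_i-z_j$. The cone $C\cap\ker f$ is generated by the generators $r$ with $f(r)=0$, and by the vectors $|f(r')|\,r+f(r)\,r'$ for generators with $f(r)>0>f(r')$.

After the deletion, a root with $|f|=2$ becomes $0$, and a root with $|f|=1$ has at most one non-zero entry. Hence each of the listed vectors becomes a non-negative multiple of a root.

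(2) The direction space is spanned by roots. Its orthogonal complement is therefore defined by equations $a_i=0$ and $a_i=\pm a_j$, and has a basis of the required form.

(3) A normal cone is defined by inequalities $r\cdot a\le0$ with $r$ a root. These are preserved when an odd non-decreasing function is applied to every entry of $a$. So, for $t>0$, the cone contains the vector with entries $\operatorname{sgn}(a_i)$ where $|a_i|\ge t$, and $0$ elsewhere. The vector $a$ is a non-negative combination of these vectors. ∎

Fix a machine $\mathcal M$, not necessarily bounded, whose instructions are flows. Each transition $t$ defines a relation $P_t\subseteq\mathbb R^{2n}$ whose closure is a flow polyhedron. Let $D_0$ be a common denominator of the right-hand sides in Lemma 3.9(2), over all faces of all $\overline{P_t}$, and let $D=2D_0$. A *grid point* is a vector with entries in $\frac1D\mathbb Z$.

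**Lemma 3.10.** *Let $F_1,\dots,F_l$ be faces of polyhedra $\overline{P_t}$, and let*
$$Z=\{(x^0,\dots,x^l):(x^{j-1},x^j)\in F_j\text{ for all }j\}.$$
*Every non-empty face of $Z$ contains a grid point.*

*Proof.* It suffices to consider a minimal face $A$, which is an affine space. Pick $z\in A$, and let $E_j$ be the face of $F_j$ containing $(z^{j-1},z^j)$ in its relative interior. The conditions $(x^{j-1},x^j)\in\operatorname{aff}E_j$ define an affine space through $z$. Near $z$ it lies in $Z$, so it is contained in $A$.

Write these conditions as in Lemma 3.9(2). Each variable occurs in at most two steps, hence in at most two equations, with coefficient $\pm1$. Select a maximal non-singular square subsystem, and set the other variables to $0$.

As long as some equation has a single remaining variable, solve it and remove both. The values found lie in $\frac1{D_0}\mathbb Z$. In the square system that remains, each row has at least two non-zero entries and each column has at most two. So this system is a disjoint union of cycles. By non-singularity, elimination around a cycle gives $\pm2x=c$ with $c\in\frac1{D_0}\mathbb Z$. All values therefore lie in $\frac1D\mathbb Z$. ∎

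Two points of $\mathbb R^{2n}$ lie in the same *cell* if they give the same sign to $a\cdot z-c$ for all $a\in\{0,\pm1\}^{2n}$ and $c\in\frac1D\mathbb Z$. Cells act as regions for *pairs* of valuations.

**Proposition 3.11.** *The relation defined by any path of $\mathcal M$ is a union of cells. If $\mathcal M$ is bounded, its language is effectively regular, and its binary reachability is effectively definable in $\mathrm{FO}(\mathbb R,\mathbb Z,+,<)$.*

*Proof.* By (F1), we may assume that step $j$ of the path has relation $\operatorname{ri}F_j$, with $F_j$ as in Lemma 3.10. Suppose that the path has a run. By (F2), its relation is $\operatorname{ri}R$, where $R$ is the projection of $Z$ on $(x^0,x^l)$.

By Lemma 3.9, $R$ is defined by inequalities $a\cdot z\le c_a$ with $a\in\{0,\pm1\}^{2n}$, where $c_a$ is the maximum of $a\cdot z$ on $R$. This maximum is attained on a face of $Z$, so $c_a\in\frac1D\mathbb Z$. The set $\operatorname{ri}R$ is obtained by turning each inequality into an equality or a strict inequality. It is thus a union of cells.

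In the bounded case only finitely many such unions occur. The relation of a path $\pi t$ is computable from that of $\pi$. Saturation therefore yields both a finite automaton and the binary reachability. ∎

For the complexity bound, and for Petri Nets, we need a discrete machine equivalent to $\mathcal M$. Rounding to the grid is not enough, because of strict constraints such as $0<\delta<1$. We represent a run as $w+\varepsilon y$, where $w$ is on the grid, and we remember only the cone of possible values of $y$.

An *option* of a transition $t$ is a pair $(W,C)$, made of a convex constraint and of a cone generated by roots, with the following property: if $w\in W$ and $y\in\operatorname{ri}C$, then $w+\varepsilon y\in P_t$ for all small $\varepsilon>0$. A finite set of options is *complete* if, for all $w\in\overline{P_t}$ and $z\in P_t$, some option satisfies $w\in W$ and $z-w\in\operatorname{ri}C$.

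Complete sets exist. For faces $E\subseteq F$ of $\overline{P_t}$ with $\operatorname{ri}F\subseteq P_t$, take $W=\operatorname{ri}E$, and let $C$ be the tangent cone of $F$ at the points of $W$. This is an option by (F3). Given $w$ and $z$, choose $E$ with $w\in\operatorname{ri}E$, and $F$ with $(w+z)/2\in\operatorname{ri}F$. The midpoint lies in $P_t$, so $\operatorname{ri}F\subseteq P_t$, and $z-w\in\operatorname{ri}C$.

Fix a complete set for each transition. The discrete machine $\mathcal M^\sharp$ has configurations $(s,w,K)$, where $w\in\mathbb R^n$ is a grid point and $K\subseteq\mathbb R^n$ is a cone generated by roots. It starts in $(s_0,\mathbf0,\{\mathbf0\})$. Along a transition with option $(W,C)$, it may go from $(w,K)$ to $(w',K')$ if
$$(w,w')\in W,\qquad(\operatorname{ri}K\times\mathbb R^n)\cap\operatorname{ri}C\ne\emptyset,\qquad K'=\{y':\exists y\in K,\ (y,y')\in C\}.$$
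The cone $K'$ is generated by roots, by Lemma 3.9(1). There are only $2^{O(n^2)}$ such cones.

**Proposition 3.12.** *The machines $\mathcal M$ and $\mathcal M^\sharp$ have the same language.*

*Proof.* By (F2), $\operatorname{ri}K'$ is the image of $\operatorname{ri}K$ under the relation $\operatorname{ri}C$. By induction, the conditions on cones hold along options $(W_j,C_j)$ if and only if there are vectors $y^0=\mathbf0,y^1,\dots,y^l$ with $(y^{j-1},y^j)\in\operatorname{ri}C_j$ for all $j$.

Given a run $w$ of $\mathcal M^\sharp$, choose such a sequence $y$. Then $w+\varepsilon y$ is a run of $\mathcal M$ for small $\varepsilon>0$.

Conversely, let $z$ be a run of $\mathcal M$. Apply Lemma 3.10 to the closures of its transitions, preceded by the tests $x_i=0$, which do not change $D$. This gives a sequence $w$ of grid points that starts at $\mathbf0$ and satisfies these closures. Put $y=z-w$, and choose the options by completeness. ∎

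Suppose that $\Gamma$ is finite and $\mathcal M$ is bounded. Then $D$ has polynomially many bits, and so does a configuration of $\mathcal M^\sharp$ when $K$ is stored as the set of its roots. Steps are checked by linear programming, so state reachability is in PSPACE. This completes the proof of Theorem 3.1.

### 3.3 Coupling on one side only

When $\Gamma$ couples inputs only, $H$ need not be a group, and a further decidable family appears. We outline the proof of Theorem 3.2, which is detailed in the appendix.

Forward instructions send grid boxes to grid boxes, up to boundary points, so interval analysis is exact and finite. An instruction that is not forward gives an exact gadget $(q\mid1)$ with $q\notin\mathbb Z$. With it, a machine can write two words in base $q$ while keeping their values bounded. The coupling of inputs then compares the two values, which encodes Post's Correspondence Problem (PCP) [22].

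### 3.4 Consequences for DCM and for games

**Corollary 3.13.** *Let $V$ be a set of integer vectors. State reachability for bounded $k$-DCM with rates in $V$, where $k$ and the number of counters are arbitrary, is decidable if and only if every vector of $V$ is a multiple of a root.*

*Proof.* If the condition holds, all instructions are flows. Otherwise let $\lambda\in V$ violate it.

The direction space of $\Delta_\lambda$ is $\{(x,x+t\lambda):t\in\mathbb R\}$. For any root $(x,x')$, the difference $x'-x$ is a multiple of a root. So all roots in this space have $t=0$, and $\Delta_\lambda$ is not a flow.

The orthogonal space is $\{(-a,a):a\cdot\lambda=0\}$. Its only roots are the $\pm(-e_i,e_i)$ with $\lambda_i=0$. They do not span it, since $\lambda$ has at least two non-zero entries. So $\Delta_\lambda$ is not octagonal either.

By Theorem 3.1, state reachability is undecidable for bounded $\{\Delta_\lambda\}$-machines. To turn such a machine into a $k$-DCM, multiply all values by a common denominator $m$ of the constants, and shift them by a large integer. Then $\Delta_\lambda$ becomes $m$ consecutive copies of itself. A move becomes a choice among sequences of integer updates and one-counter fractional increments. ∎

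In a *game* on a bounded machine, each control state belongs to one of two players, who chooses the next configuration there. The first player wins by reaching $s_{fin}$.

**Corollary 3.14.** *Under the hypotheses of Theorem 3.1, the winner of games on bounded $\Gamma$-machines is decidable if and only if all instructions of $\Gamma$ are octagonal.*

*Proof.* The octagonal case follows from the bisimulation of Proposition 3.8. Suppose that $\Gamma$ is not octagonal. By Lemmas 3.5 and 3.6, either state reachability is already undecidable, or $(1,1\mid\ )$ is a gadget. We may assume the latter.

Let $g$ be the guard $x+y<0$, with $x$ and $y$ unchanged. The set $\Gamma\cup\{g,-g\}$ is mirror-closed and couples inputs and outputs. It lies in neither family, so its state reachability is undecidable.

We simulate $g$ in a game over $\Gamma$. The first player claims that $x+y<0$, and the second player either accepts or asks for a proof. Fix a network that enforces $x+y\le0$ and allows all strict solutions in $(-\rho,\rho)^2$. To give a proof, the first player must do the following, after which she wins:

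1. increase $x$ by a positive amount;
2. add $(c,-c)$ to $(x,y)$, where $c$ is a multiple of $\rho/2$ with $|c|\le b+\rho$;
3. pass the network.

Success implies that the claim was true. If it was true, she succeeds by first making $-\rho/2<x+y<0$, and then $|y|\le\rho/4$. The guard $-g$ is symmetric. The game uses a larger bound, and enforces the original bound $b$ by tests. ∎

In particular, some bounded flow machines have no finite bisimulation quotient. Otherwise partition refinement would compute one, and would solve these games.

## 4 Dense-choice Petri Nets

A *Dense-choice Petri Net* (shortly, a *net*) is a DCM whose guards are all of the form $true$ or $x>0$. Its counters range over $\mathbb R_+$. The *reachability problem* asks whether one given rational configuration can reach another.

Call a rate *tame* if all its entries are non-negative, or all are non-positive, or it has the form $c(e_i-e_j)$.

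**Theorem 4.1.** *Let $V$ be a set of integer vectors, and consider nets with rates in $V$ and any number of counters. If all vectors of $V$ are tame, then reachability is Ackermann-complete and state reachability is decidable. Otherwise both problems are undecidable.*

State reachability reduces to reachability, by emptying each counter with fractional decrements after $s_{fin}$. So it suffices to prove undecidability for the former and decidability for the latter.

### 4.1 Undecidability with one rate that is not tame

Let $\lambda\in V$ be a rate that is not tame. We first obtain a transfer with gain, and then encode PCP.

For $m\in\mathbb N$, consider the following sequence. Add a large integer $M$ to the counters in the support of $\lambda$, subtract $m\lambda$, apply $\Delta_\lambda$ a total of $2m$ times, and subtract $M$ again. This adds $\delta\lambda$ for an arbitrary $\delta\in(-m,m)$, and only the final values have to be non-negative. Unwanted entries of $\lambda$ can be sent to spare counters, from which $M$ is not subtracted. Since $m$ is arbitrary, we may also use rational constants, and clear their denominators at the end.

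We claim that, for some rational $q>1$, we can implement the *transfer*
$$(a,b):=(a-\delta,\ b+q\delta).$$
This is immediate if $\lambda$ has a positive and a negative entry of different absolute values.

Otherwise, up to sign, three entries of $\lambda$ are $(-c,c,c)$. We then represent each counter as a sum $a=a_1+a_2$, with constants acting on $a_1$. To transfer, add $\delta(-1,1,1)$ to $(a_1,b_1,b_2)$, and then add $\delta'(1,-1)$ to $(b_1,b_2)$. On the sums, this is a transfer with $q=2$. Conversely, each transfer with $\delta\ge0$ in the permitted range can be executed while keeping the second components at $0$, by taking $\delta'=\delta$.

A *tape* is a pair of counters $(a,b)$, and its *value* is $\Phi=a+b/q$. A *round* is a transfer from $a$ to $b$ followed by a transfer from $b$ to $a$. The first transfer preserves $\Phi$, and the second preserves $a+qb$. For non-negative $a$ and $b$ we have
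$$a+b/q\ \le\ a+qb\ \le\ q^2(a+b/q).$$
So a round multiplies $\Phi$ by at most $q^2$. This factor is attained when both transfers empty their source.

Fix $\beta=q^{2r}\ge4$. *Reading $d$* means executing $r$ rounds and then subtracting $d$ from $a$. It gives $\Phi'\le\beta\Phi-d$.

For a word $u=d_1\cdots d_l$ over $\{1,2\}$, let $[u]=\sum_id_i\beta^{-i}\in[0,1)$. This encoding is injective. Indeed, after padding with zeros, a first difference at position $i$ contributes at least $\beta^{-i}$, while all later positions contribute at most $2\beta^{-i}/(\beta-1)$.

A *comparator* for two words $(u,v)$ has two tapes and one further counter, initially equal to $1/q$. It begins with a transfer from this counter to the first counter of each tape. The initial values $\Phi_0$ and $\Psi_0$ of the tapes thus satisfy $\Phi_0+\Psi_0\le1$.

The first tape reads the letters of $u$. The second reads $\beta-1-d$ for each letter $d$ of $v$, and finally subtracts $1$ from its first counter. As the final values are non-negative,
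$$\Phi_0\ge[u],\qquad\Psi_0\ge\beta^{-|v|}+\sum_i(\beta-1-v_i)\beta^{-i}=1-[v].$$
So success implies $[u]\le[v]$. If $u=v$, the comparator succeeds with $\Phi_0=[u]$, $\Psi_0=1-[u]$, and rounds that empty their sources. All values then stay below $\beta$, so a fixed $m$ suffices.

Given a PCP instance $(u_i,v_i)_i$ over $\{1,2\}$, the net guesses a non-empty sequence of indices, one index at a time. It feeds the two concatenations $u$ and $v$ to one comparator for $(u,v)$ and to another for $(v,u)$. It reaches its final state if and only if $u=v$ for some sequence. ∎

### 4.2 Decidability for tame rates

We first treat rates that are multiples of roots, and then remove the synchronization inside productions and consumptions.

**Lemma 4.2.** *Reachability for nets whose rates are multiples of roots reduces, in elementary time, to reachability in vector addition systems with states (VASS).*

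*Proof.* Multiplying all vectors by an integer makes the source and the target integral. We load the source by constant moves, and check the target by final tests. The result is a flow machine with $D=2$.

We apply Proposition 3.12, with a particular choice of options for the tests $x_i\ge0$ and $x_i>0$. All of them have $w'=w$ and $y'=y$. Their sets $W$ and $\operatorname{ri}C$ are given by:

- $w_i>0$, and $y$ arbitrary;
- $w_i\ge0$ and $y_i>0$;
- $w_i\ge0$ and $y_i=0$, for the non-strict test only.

These options form a complete set, and they never test $w_i$ from above.

On the grid, each option of a constant move or of $\Delta_\lambda$ adds one of finitely many vectors to $w$. Merge the steps that come from the same transition of the net, double $w$, and store $K$ in the control state. Then $\mathcal M^\sharp$ becomes a VASS, and the final tests specify its target vector. ∎

Now let $\mathcal N$ be a net with tame rates, with source $(s,x)$ and target $(s',x')$. Let $T_\pm$ be the set of its transitions whose rate is non-zero and of constant sign.

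We build a net $\mathcal N'$. For $t\in T_\pm$ with rate $\lambda$, and for each $i$ with $\lambda_i\ne0$, add a counter $z_{t,i}$. Replace the update $\delta\lambda$ by the successive updates
$$x_i:=x_i+\delta_i\lambda_i,\qquad z_{t,i}:=z_{t,i}-\delta_i\lambda_i,$$
each with its own $\delta_i\in(0,1)$. All rates of $\mathcal N'$ are multiples of roots.

For $\tau\in\mathbb R_+^{T_\pm}$, extend the source and the target to configurations $\alpha(\tau)$ and $\omega(\tau)$ as follows:

- if $\lambda\ge0$, the counter $z_{t,i}$ starts at $\lambda_i\tau_t$ and ends at $0$;
- if $\lambda\le0$, it starts at $0$ and ends at $-\lambda_i\tau_t$.

In both cases, the values $\delta_i$ used at the occurrences of $t$ must sum to $\tau_t$, for every $i$.

**Lemma 4.3.** *The net $\mathcal N$ reaches $(s',x')$ from $(s,x)$ if and only if $\mathcal N'$ reaches $\omega(\tau)$ from $\alpha(\tau)$ for some $\tau$.*

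*Proof.* Given a run of $\mathcal N$, take every $\delta_i$ equal to $\delta$.

Conversely, take a run of $\mathcal N'$, and fix $t\in T_\pm$ with rate $\lambda$. Let $\sigma_i(j)$ be the sum of the values $\delta_i$ over the first $j$ occurrences of $t$. Put $\sigma(j)=\max_i\sigma_i(j)$ if $\lambda\ge0$, and $\sigma(j)=\min_i\sigma_i(j)$ if $\lambda\le0$. Then
$$0<\sigma(j)-\sigma(j-1)<1,$$
and we use this difference as $\delta$ at the $j$-th occurrence of $t$.

We have $\lambda_i\sigma(j)\ge\lambda_i\sigma_i(j)$, with equality after the last occurrence. So each counter of $\mathcal N$ is always at least as large as in the given run, and it ends with the same value. All guards are upward closed, hence still satisfied. ∎

It remains to eliminate the real parameter $\tau$. Write $\tau=\theta+\nu$, with $\theta\in[0,1)^{T_\pm}$ and $\nu\in\mathbb N^{T_\pm}$.

By Proposition 3.11, reachability from $\alpha(\tau)$ to $\omega(\tau)$ depends only on the cell of this pair of valuations. Adding $\nu$ translates the pair by an integer vector, and such translations send cells to cells. Hence only the cell of $(\alpha(\theta),\omega(\theta))$ matters. Finitely many cells occur, and linear programming gives a rational $\theta$ for each of them.

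For each such $\theta$, we generate $\nu$ by discrete loops. Initial loops add $(\lambda_i)_i$ to $(z_{t,i})_i$ when $\lambda\ge0$. Final loops subtract $(-\lambda_i)_i$ from $(z_{t,i})_i$ when $\lambda\le0$. We then ask whether $\omega(\theta)$ is reachable from $\alpha(\theta)$, and Lemma 4.2 applies.

This is an elementary reduction to finitely many instances of VASS reachability, which is decidable [19] in Ackermannian time [18]. The matching lower bound [12, 17] holds already when all rates are zero. This completes the proof of Theorem 4.1. ∎

## 5 Conclusions and future work

Under the hypotheses of Theorem 3.1, bounded real-valued counters remain decidable if their instructions copy, or if they add, and in no other case. The two families are dual as families of polyhedra, but only the first always has finite bisimulations. For bounded DCM with tests against constants, this means that $\delta$ may be shared by two counters at the same absolute rate, and no further. Without zero-tests, it may also be shared by any number of counters that all increase or all decrease.

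**Future work.** Some instruction sets remain outside the classification:

- sets that are not mirror-closed;
- non-reversible sets that contain strict instructions and couple one side only;
- non-reversible sets that couple nothing.

In the last class, $\{x'=2x\}$ is forward and hence decidable, but we do not know the status of $\{x'=3x/2\}$. We have also made no attempt to minimize the number of counters. It would be interesting to find the least dimension in which Dense-choice Petri Nets are undecidable.

## Appendix: Proofs

**Lemma 3.7.** *Suppose that $H\subseteq\{1,-1\}$, and that the gadgets are exactly the non-zero rational multiples of the vectors with all entries in $H$. Then every instruction of $\Gamma$ is a flow.*

*Proof.* Let $P\in\Gamma$ have $N$ ports. Let $Q=P\cap B$, where $B$ is a closed box whose interior meets $P$. Then $Q$ is realizable and $\overline Q=\overline P\cap B$. Every tangent cone of $\overline P$ is a tangent cone of such a polytope $\overline Q$, and the tangent cones of a polytope are generated by directions of edges. So it suffices to show that the edges of $\overline Q$ are parallel to roots.

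We change the sign of the input coordinates of $Q$. This preserves roots, and turns $\langle p,z\rangle$ into the usual product $p\cdot z$. Let
$$h(a)=\max_{z\in\overline Q}a\cdot z .$$

Consider the arrangement of the hyperplanes $a_i=0$ and $a_i=\epsilon a_j$, for $i\ne j$ and $\epsilon\in H$. It is the reflection arrangement of type $A_N$ or $B_N$. It partitions $\mathbb R^N$ into relatively open cones, whose closures are simplicial.

Suppose that $h$ is linear on each of these closures. Then a vector of an open chamber is maximized at a single vertex of $\overline Q$. The normal cone of an edge, which has dimension $N-1$, must therefore lie in a hyperplane of the arrangement. So the edge is parallel to a root, as required.

We now assume that $h$ is not linear on some closure, and derive a contradiction.

*Step 1: a smallest bad cone.* Let $F$ be a cone of the partition, of least dimension $m$, such that $h$ is not linear on $\overline F$. Since $h$ is positively homogeneous, $m\ge2$. Let $\ell$ be the linear function on the span of $F$ that agrees with $h$ on the $m$ extreme rays of $\overline F$.

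By minimality, $h=\ell$ on the relative boundary of $F$. By convexity, $h\le\ell$ on $\overline F$, and the inequality is strict somewhere. The set
$$U=\{a\in\operatorname{span}F:h(a)<\ell(a)\}$$
is convex, meets $F$, and avoids the relative boundary of $F$. Hence $\emptyset\ne U\subseteq F$.

The span of $F$ has a basis $u_1,\dots,u_m$ of vectors with disjoint supports and with non-zero entries in $H$. We identify $\alpha\in\mathbb R^m$ with $\sum_j\alpha_ju_j$. A hyperplane of the arrangement that meets $F$ contains $F$. Hence, on $F$, each $\alpha_j$ has a constant sign $\eta_j\in\{1,-1\}$, and
$$\alpha_1/\alpha_2\notin H.\tag{2}$$

*Step 2: a facet with its normal in $F$.* Put
$$Lz=(u_j\cdot z)_{j\le m},\qquad K=\{\kappa\in\mathbb R^m:\eta_j\kappa_j\le0\text{ for all }j\},\qquad R=L\overline Q+K.$$
The polyhedron $R$ is full-dimensional. Its support function equals $h$ on the orthant where all $\eta_j\alpha_j\ge0$, and is infinite elsewhere.

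Take $\alpha\in U$, and a point of $R$ that maximizes $\alpha$. Then $\alpha=\sum_k\mu_k\nu^k$, where $\mu_k\ge0$ and the $\nu^k$ are rational normals of facets through that point. It follows that $h(\alpha)=\sum_k\mu_kh(\nu^k)$. Since $h(\alpha)<\ell(\alpha)$, one of these normals, say $\nu$, lies in $U$, and hence in $F$.

Choose a rational point in the relative interior of the facet with normal $\nu$. Write it as $Lz^*+\kappa$, with $z^*\in\overline Q$ rational and $\kappa\in K$. Maximality gives $\nu\cdot\kappa=0$. As $\eta_j\nu_j>0$ for all $j$, this forces $\kappa=0$.

Translate $Q$ so that $z^*=0$. Then $\nu\cdot Lz\le0$ on $\overline Q$, and
$$L\operatorname{Tan}_{\overline Q}(0)+K=\operatorname{Tan}_R(0)=\{s:\nu\cdot s\le0\}.$$
Let $B'$ be any closed box with $0$ in its interior. The polyhedron $L(\overline Q\cap B')+K$ has this same tangent cone at $0$. Therefore
$$L(\overline Q\cap B')+K\ \text{ contains all small }s\text{ with }\nu\cdot s\le0.\tag{3}$$

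*Step 3: this facet gives a gadget.* Write $u_j\cdot z=I_j(z)+O_j(z)$, separating the input and output ports of $Q$. We build a network with external outputs $s_1,\dots,s_m$. For each $j$, we add two gadgets to $Q$.

- The first is placed before $Q$. It feeds the inputs of $Q$ in the support of $u_j$, and a new wire $t_j$. Its form is $\eta_j\bigl(t_j-I_j(z)\bigr)$.
- The second is placed after $Q$. It receives $t_j$ and the outputs of $Q$ in the support of $u_j$, and it emits $s_j$. Its form is $\eta_j\bigl(s_j-t_j-O_j(z)\bigr)$.

Recall that the value on the wire entering input $i$ of $Q$ is $-z_i$. All prices in these two forms thus lie in $\eta_jH$, so the gadgets exist by hypothesis. The other ports of $Q$ are joined to sources and sinks. The network is acyclic.

Every valuation of the network satisfies $\eta_js_j\le\eta_j\,u_j\cdot z$ for all $j$. Hence $\nu\cdot s\le\nu\cdot Lz\le0$.

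Conversely, fix $B'$ small enough for the $2m$ gadgets, and let $s$ be small with $\nu\cdot s<0$. Apply (3) to $s+\varepsilon\eta$, for a sufficiently small $\varepsilon>0$. This gives $z\in\overline Q\cap B'$ with $\eta_js_j<\eta_j\,u_j\cdot z$ for all $j$. These inequalities are strict, so we can move $z$ slightly into $Q$. Put $t_j=I_j(z)-\eta_j\varepsilon'$, for a sufficiently small $\varepsilon'>0$. All $2m$ forms are then negative, and all values are small. So the network allows $s$.

Thus $(\ \mid\nu_1,\dots,\nu_m)$ is a gadget. By hypothesis $\nu_1/\nu_2\in H$, which contradicts (2). ∎

**Theorem 3.2.** *Let $\Gamma$ be a mirror-closed set of non-strict instructions which couples inputs but not outputs (resp. outputs but not inputs). State reachability for bounded $\Gamma$-machines is decidable if and only if all instructions of $\Gamma$ are forward (resp. backward).*

*Proof.* A machine can be reversed: it guesses the final valuation by moves, runs the converse instructions, and tests for $\mathbf0$ at the end. So $\Gamma$ and the set of its converses have equivalent state reachability problems. It suffices to treat the case where $\Gamma$ couples inputs only.

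*Decidability.* Let $P$ be forward, and let $h$ be the support function of $\overline P$. By separation, a closed box $B$ meets $\overline P$ if and only if
$$\min_{z\in B}a\cdot z\le h(a)\quad\text{for all }a.$$
Each normal cone of the blur lies in an orthant and in a normal cone of $\overline P$, so both sides are linear on it. These cones cover the set where $h$ is finite. It therefore suffices to check the facet normals $a$ of the blur, scaled as in Definition 2.3.

Let $D$ be a common denominator of these numbers $h(a)$, over all instructions of the machine, and of the constants of its basic instructions. Call *tile* a product of points of $\frac1D\mathbb Z$ and of open intervals between consecutive such points.

Let $X$ be a tile, and apply the criterion to $B=\overline X\times\{x'\}$. Each condition either does not involve $x'$, or reads $\pm x'_j\le c$ with $c\in\frac1D\mathbb Z$. So the image of $\overline X$ under $\overline P$ is empty, or is a product of intervals whose finite endpoints lie in $\frac1D\mathbb Z$.

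The image of $X$ under $P$ is a convex constraint. If it is non-empty, its closure is this product, so it is a union of tiles by (F1). Basic instructions also send tiles to unions of tiles. Since $\{\mathbf0\}$ is a tile and $[-b,b]^n$ contains finitely many tiles, the reachable set is computable. This argument uses no hypothesis other than that all instructions are forward.

*Undecidability.* Suppose that some instruction is not forward. Since $\Gamma$ does not couple outputs, its blur has a facet $\pm x'_j\le a\cdot x+c$ with $a\notin\mathbb Z^k$. Lemma 3.4 gives an exact gadget $(q\mid1)$ with $q\notin\mathbb Z$. Replacing $q$ by $q^4$, we may assume that $q=\alpha/\beta>0$ in lowest terms, with $\beta\ge16$. Since $\Gamma$ couples inputs, there is also an exact gadget $(1,r\mid\ )$.

We first simulate two real registers $X$ and $Y$, initially $0$, with updates $X:=qX+c$ and $Y:=qY+c$, and a final test $X=Y$. For a small rational $\varepsilon>0$, we keep four counters with
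$$x^-\le\varepsilon X\le x^+,\qquad y^-\le-\varepsilon Y/r\le y^+.$$
An update applies $x'\le qx$ to the lower bound and $x'\ge qx$ to the upper bound, and then adds the scaled constant to both.

If $r>0$, the final test requires $x^++ry^+\le0$ and $x^-+ry^-\ge0$. If $r<0$, exchange $y^+$ and $y^-$. Passing this test implies $X=Y$. Conversely, the gadgets are exact. So, for a small enough fixed $\varepsilon$, every computation in which the registers stay in $[0,3)$ and end equal is simulated, with equalities throughout.

To *write* a letter $d\in\{1,2\}$ in a register, choose an integer $c\equiv d\pmod3$ with $|c|<3\max(1,q)$, and perform the corresponding update. Given a PCP instance, the machine guesses a non-empty sequence of indices. It writes one concatenation $u$ in $X$ and the other concatenation $v$ in $Y$, and then tests $X=Y$.

Suppose that $u=v$. If $X\in[0,3)$, exactly one $c\equiv d\pmod 3$ puts $qX+c$ in $[0,3)$, and it satisfies $-3q<c<3$. With these choices both registers stay in $[0,3)$ and end equal.

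Conversely, suppose that $X=Y$. Index the chosen integers from the last one, and pad the shorter sequence with zeros. Then
$$\sum_i(c_i-c'_i)\,q^i=0,\qquad|c_i-c'_i|<6\max(1,q)<\max(\alpha,\beta).$$
If this integer polynomial were non-zero, then $\alpha$ would divide its lowest non-zero coefficient and $\beta$ its highest one. This contradicts the bound on the coefficients. So $c_i=c'_i$ for all $i$, and reducing modulo $3$ gives $u=v$.

The final state is therefore reachable exactly when the PCP instance has a solution. ∎
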